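# A degree gap between convex controlled invariant sets and their polars for switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled invariant sets of hybrid systems can be computed through their polars, which removes the quantifier on the input. We ask whether the polar also changes which systems can be certified by polynomials of a given degree. We construct discrete-time linear control systems with two modes, arbitrary switching and state dimension $N\to\infty$. Each of them contracts, by the fixed factor $2^{-1/56}$, a convex body whose polar is defined by a form of degree 8. Yet every nonzero polynomial that vanishes on the boundary of one of their controlled invariant convex bodies has degree at least $N^{1/84-o(1)}$. With $m$ modes, convex bodies of any fixed degree can overestimate the optimal contraction rate by any factor below $m^{1/6}$, whereas without input degree $2d$ loses at most $m^{1/(2d)}$. The number of inputs in our systems grows with $N$.

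*Keywords:* Set Invariance; Switched Systems; Polar Sets; Polynomial Lyapunov Functions.

## 1. Introduction

A controlled invariant set certifies that some feedback keeps a system safe for all time; see Blanchini and Miani (2015). To search for one numerically, we fix a family of candidate sets, such as ellipsoids or sublevel sets of polynomials. The family has to be tractable, and it has to contain an invariant set of moderate complexity.

Legat, Tabuada and Jungers (2018) obtain tractability for hybrid control systems by projecting out the input and passing to the polar set. They treat ellipsoids, and their 2020 paper treats polynomials of higher degree. The polar of a centered ellipsoid is an ellipsoid, so in degree 2 duality is only a change of variables. In higher degree it changes the family. Legat and Jungers (2021) show that a known sufficient condition for sublevel sets in the state space is more conservative than the polar condition. This suggests a question: is that a defect of the condition, or can the sets themselves be missing?

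Without input, they are not missing. For $m$ modes, forms of degree $2d$ approximate the optimal contraction rate within $m^{1/(2d)}$, in every dimension. This is due to Ando and Shih (1998) for $d=1$ and to Parrilo and Jadbabaie (2008) in general, and the forms can be taken convex (Remark 1). Lower bounds on the degree were proved by Mason, Boscain and Chitour (2006) in continuous time and by Ahmadi and Jungers (2016) in discrete time. The closest result to ours is Theorem 3.6 of Ahmadi and Jungers (2018), where convex polynomials need unbounded degree while a nonconvex quartic suffices. By the bound above, discrete-time examples with no input and a fixed number of modes must have a stability margin that tends to zero.

With input, stabilizability is characterized by polyhedral or piecewise quadratic functions; see Blanchini and Miani (2015) and Alves Lima, Della Rossa and Girard (2025). We are not aware of a lower bound on the degree that holds at a fixed margin with a fixed number of modes.

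In this paper, we prove such a bound. For every $m\ge2$ we construct systems with $m$ modes, and with growing numbers of states and inputs, on which three families behave as follows.

- Convex bodies whose polar is defined by a form of degree $2d$ achieve the rate $m^{1/(2d)}$.
- Sublevel sets of forms of degree $2d\ge8$, not required to be convex, achieve the same rate.
- Convex bodies whose boundary lies in a hypersurface of bounded degree cannot achieve any fixed rate below $m^{1/6}$ once the dimension is large.

The last statement assumes neither symmetry of the body nor homogeneity of its equation, and it allows any feedback. The gap is possible because feedback produces projections of sets. A projection can have a much higher degree than the original set, whereas its polar is just a section of the original polar.

Section 2 defines the systems, and Section 3 constructs their invariant sets. Section 4 proves an inequality for convex bodies of low degree and derives the lower bound from it. Section 5 draws the consequences for polynomial certificates.

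## 2. Controlled invariant sets

### 2.1 Rate and degree

We consider systems $S=(A_\sigma,B_\sigma)_{\sigma\in[m]}$, where $[m]=\{1,\dots,m\}$, with dynamics
$$x_{k+1}=A_{\sigma_k}x_k+B_{\sigma_k}u_k,\qquad x_k\in\mathbb R^N .$$
The switching is arbitrary and the input is unconstrained. In the terminology of Legat et al. (2018), these are linear hybrid control systems with one node and autonomous switching. We write $|x|$ for the Euclidean norm. A *form* is a homogeneous polynomial, and a *convex body* is a compact convex set with nonempty interior.

**Definition 1.** A set $C$ has *rate* $\gamma>0$ if, for all $x\in C$ and $\sigma\in[m]$, there is a $u$ with $A_\sigma x+B_\sigma u\in\gamma C$. It is *controlled invariant* if it has rate 1.

Dividing all the $A_\sigma$ by $\alpha>0$ divides all rates by $\alpha$.

**Definition 2.** The *degree* of a convex body is the least degree of a nonzero polynomial that vanishes on its boundary. It is $\infty$ if there is no such polynomial.

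For instance, a convex body $\{p_1\le1,\dots,p_k\le1\}$ has degree at most $\sum_i\deg p_i$.

**Remark 1.** Suppose that all $B_\sigma$ vanish and that a convex body $K$ has rate $\rho$. In the norm with unit ball $K-K$, the product $A_w$ along a word $w$ of length $|w|$ has norm at most $\rho^{|w|}$. For $\gamma>m^{1/(2d)}\rho$, the series
$$p(x)=\sum_w\gamma^{-2d|w|}\,|A_wx|^{2d}$$
over all words, including the empty one, therefore converges. Its sum is a positive definite convex form, and $\{p\le1\}$ has rate $\gamma$. This is the iteration of Parrilo and Jadbabaie (2008, Section 4).

### 2.2 A family of switched systems

Fix integers $m\ge2$ and $r\ge4$, and set
$$\ell=r^2-1,\qquad \Omega=[m]^\ell,\qquad M=m^\ell,\qquad n=\lfloor M/32\rfloor,\qquad t=n^{1/3}.$$
Then $n\ge1024$ and $32n\le M\le33n$. Fix a surjection $\iota:\Omega\to[n]$ whose fibers have at most 33 elements. The standard bases of $\mathbb R^n$ and $\mathbb R^\Omega$ are denoted by $(e_i)$ and $(\mathbf 1_j)$.

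We need vectors with bounded entries that remain a good frame when three quarters of them are erased. Such frames are studied by Fickus and Mixon (2012). We include the standard random construction.

**Lemma 1.** *Let $\kappa=2^{-20}$. There are vectors $v_j\in[-1,1]^n$, $j\in\Omega$, such that*
$$\sum_{j\in J}\langle v_j,y\rangle^2\ge\kappa^2M|y|^2\qquad\text{for all }y\in\mathbb R^n\text{ and all }J\subseteq\Omega\text{ with }|J|\ge M/4, \tag{1}$$
*and such that the $M+n$ matrices $v_jv_j^\top$ and $e_ie_i^\top$ are linearly independent.*

*Proof.* Let the $v_j$ be the rows of a matrix $V$ with independent entries, uniform in $[-1,1]$. The unit sphere of $\mathbb R^k$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^k$ points. Moreover, $\|V\|_2$ is at most twice the maximum of $x^\top Vy$ over two $1/4$-nets (Vershynin, 2018, Chapter 4). Hoeffding's inequality gives $\mathbb P(x^\top Vy>4\sqrt M)\le e^{-8M}$ for unit vectors $x,y$. So $\|V\|_2\le8\sqrt M$, except with probability at most $81^Me^{-8M}<1/4$.

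Hyperplane sections of a cube of side 1 have volume at most $\sqrt2$ (Ball, 1986). Hence $\langle v_j,y\rangle$ has density at most 1 for a unit vector $y$. Let $\eta=2^{-17}$. The probability that $|\langle v_j,y\rangle|<\eta$ for at least $M/8$ indices is at most $2^M(2\eta)^{M/8}=2^{-M}$. Take an $(\eta/48)$-net with at most $2^{25n}$ points. Except with probability $2^{25n-M}<1/4$, this event occurs at no point of the net.

Outside the two exceptional events, let $V_J$ consist of the rows indexed by $J$. On the net, $|V_Jy|\ge\eta\sqrt{M/8}\ge\eta\sqrt M/3$. On the whole sphere, $|V_Jy|\ge\eta\sqrt M(1/3-8/48)\ge\kappa\sqrt M$, which is (1).

Finally, $M+n\le n(n+1)/2$. A proper subspace of the symmetric matrices contains $vv^\top$ only if $v$ is a zero of some fixed nonzero quadratic form. Adding the $v_j$ one at a time shows that linear independence holds almost surely. ∎

The state space is a direct sum $X_0\oplus\dots\oplus X_{L-1}$, and we set $X_L=X_0=\mathbb R^n$. *Stage* $s$ is a family of linear maps $F_{s,\sigma}:X_s\to X_{s+1}$, and $A_\sigma$ acts on $X_s$ by $F_{s,\sigma}$. We use the following types of stages. Maps that are not specified are zero.

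| Stage | Spaces | Maps |
|---|---|---|
| split | $\mathbb R^n\to\mathbb R^{2n}$ | $F_1x=(x,0)$ |
| guard | $\mathbb R^{2n}\to\mathbb R^{2n}$ | $F_1=I$ |
| test | $\mathbb R^{2n}\to\mathbb R^\Omega$ | $F_1(a,b)=(a_{\iota(j)})_j$ and $F_2(a,b)=(\langle v_j,b\rangle)_j$ |
| select$_k$ | $\mathbb R^\Omega\to\mathbb R^\Omega$ | $F_\sigma$ projects onto the coordinates $j$ with $j_k=\sigma$ |
| emit | $\mathbb R^\Omega\to\mathbb R^n$ | $F_1\mathbf 1_j=v_j$ and $F_2\mathbf 1_j=te_{\iota(j)}$ |
| idle | a space to itself | $F_\sigma=I$ for all $\sigma$ |

**Definition 3.** The system $S_{m,r}$ has the following stages, in order:

1. split, then $r$ guards, then idle;
2. the $r^2$ stages test, select$_1$, …, select$_\ell$, with an idle stage after each group of $r$;
3. emit, then idle.

Its input $u\in\mathbb R^n$ enters through $B_1u=(-tu,u)\in X_1$, and $B_\sigma=0$ for $\sigma\ne1$.

Thus $L=r^2+2r+4$, the emit stage has index $L-2$, and the state dimension satisfies $M\le N\le LM$. We will use that $m^L\ge2^{13}M$.

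During one cycle, the controller writes $x\in X_0$ as $a+tb$. The switching then reads one number, $a_{\iota(j)}$ or $\langle v_j,b\rangle$, and returns this multiple of a vector in
$$\mathcal Z=\{v_j\mid j\in\Omega\}\cup\{te_i\mid i\in[n]\}.$$
The guards discard inputs applied at the wrong time. Each $z\in\mathcal Z$ has a good splitting $\hat z\in(z,0)+\operatorname{Im}B_1$, namely $\hat z=(v_j,0)$ for $z=v_j$ and $\hat z=(0,e_i)$ for $z=te_i$. Denote the two test maps by $T_1,T_2$. Then
$$\text{one of }T_1\hat z,\ T_2\hat z\text{ is zero, and the other lies in }[-1,1]^\Omega. \tag{2}$$

## 3. Invariant sets defined by forms of bounded degree

### 3.1 Polar sets

The next lemma is the duality condition of Legat et al. (2018, 2020), in the form that we need.

**Lemma 2.** *Let $q$ be a positive definite sum of $2d$-th powers of linear forms, and let $C$ be the convex body with polar $\{q\le1\}$. If $q(A_\sigma^\top y)\le\gamma^{2d}q(y)$ whenever $B_\sigma^\top y=0$, then $C$ has rate $\gamma$.*

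*Proof.* The support function of $C$ is the norm $q^{1/(2d)}$. The closed convex set $\gamma C+\operatorname{Im}B_\sigma$ has support function $\gamma q^{1/(2d)}$ on $\ker B_\sigma^\top$ and $+\infty$ elsewhere. This dominates the support function of $A_\sigma C$. ∎

**Theorem 1.** *For every $d\ge1$, the system $S_{m,r}$ has a convex body of rate $m^{1/(2d)}$ whose polar is $\{q\le1\}$, where $q$ is a sum of $2d$-th powers of linear forms.*

*Proof.* On $X_0$ and $X_1$, define
$$q_0(y)=\sum_{z\in\mathcal Z}\langle z,y\rangle^{2d},\qquad q_1(y)=\sum_{z\in\mathcal Z}\langle\hat z,y\rangle^{2d}.$$
For $1\le s<L$, let $q_{s+1}=q_s$ if stage $s$ is guard or idle. Otherwise let $q_{s+1}(y)=\sum_\sigma q_s(F_{s,\sigma}^\top y)$, and add $\sum_jy_j^{2d}$ at the test stage. These forms are sums of $2d$-th powers of linear forms. They are positive definite because the vectors $z$ span $X_0$, the vectors $\hat z$ span $X_1$, and the projections of a select stage sum to the identity.

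If $B_\sigma^\top y=0$, then
$$q_s(F_{s,\sigma}^\top y_{s+1})\le q_{s+1}(y_{s+1})\qquad(0\le s<L), \tag{3}$$
where $y_L=y_0$. For $s\ge1$ this holds by construction. For $s=0$ and $\sigma\ne1$, the left side is zero. For $s=0$ and $\sigma=1$, it is an equality, because $\hat z-(z,0)\in\operatorname{Im}B_1$.

Let $q^*$ be the form just after the test stage. The select stages, run with the modes $j_1,\dots,j_\ell$, project onto the coordinate $j$. Therefore $q_{L-2}(y)=\sum_jq^*(\mathbf 1_j)y_j^{2d}$. By (2), $q^*(\mathbf 1_j)\le|\mathcal Z|+1\le3M$. Each $z\in\mathcal Z$ is emitted from at most 33 coordinates, so
$$q_L\le99M\,q_0\le m^Lq_0 .$$
Set $q(y)=\sum_{s=0}^{L-1}m^{-s}q_s(y_s)$. For $B_\sigma^\top y=0$, (3) gives
$$q(A_\sigma^\top y)\le m\sum_{s=1}^{L-1}m^{-s}q_s(y_s)+m^{1-L}q_L(y_0)\le m\,q(y).$$
Lemma 2 applies. ∎

In each inequality of this proof, the difference of the two sides is a sum of squares on $\ker B_\sigma^\top$. So $q$ also satisfies the sum-of-squares version of the condition in Lemma 2.

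### 3.2 Sublevel sets without convexity

The next construction shows that convexity cannot be dropped from our lower bound. As in Example 2.8 of Parrilo and Jadbabaie (2008), it uses a form that vanishes on the few directions that the system produces.

**Theorem 2.** *For every $d\ge4$, there is a positive definite form $p$ of degree $2d$ such that $\{p\le1\}$ has rate $m^{1/(2d)}$ for $S_{m,r}$.*

*Proof.* Let $g(a,b)$ be the sum of the $2d$-th powers of the entries of $T_1(a,b)$ and $T_2(a,b)$, and let $W(x)=\min_ug(x-tu,u)$. Since $(T_1,T_2)$ is injective, $W$ is the $2d$-th power of a quotient norm. By (2), $W\le M$ on $\mathcal Z$.

The tensors $z\otimes z$, $z\in\mathcal Z$, are linearly independent by Lemma 1. So some quadratic form $\theta$ equals 1 on $\mathcal Z$. Let $\psi(x)$ be the squared distance from $x^{\otimes4}$ to the span of the $z^{\otimes4}$. It is a nonnegative form of degree 8. If $\psi(x)=0$ and $x\ne0$, then
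$$(x\otimes x)(x\otimes x)^\top=\sum_zc_z\,(z\otimes z)(z\otimes z)^\top$$
for some coefficients $c_z$. The rank of the right side is the number of nonzero $c_z$, so $x$ is a multiple of some $z$. It follows that $W<2M\theta^d$ at the zeros of $\psi$ on the unit sphere. By compactness, for $\lambda$ large enough the form
$$p_L(x)=\theta(x)^d+\lambda\,\psi(x)|x|^{2d-8}$$
satisfies $W\le2Mp_L$. In particular it is positive definite. It equals 1 on $\mathcal Z$.

For $s=L-1,\dots,1$, let $p_s=p_{s+1}$ if stage $s$ is guard or idle. Otherwise let $p_s=\sum_\sigma p_{s+1}\circ F_{s,\sigma}$, and add $\sum_jy_j^{2d}$ at the emit stage. These forms are positive definite, and $p_{s+1}\circ F_{s,\sigma}\le p_s$.

We have $p_{L-2}(\mathbf 1_j)=3$. So the form just after the test stage is $3\sum_jy_j^{2d}$, and $p_1=3g$. Hence
$$\min_up_1(x-tu,u)=3W(x)\le6Mp_L(x)\le m^Lp_L(x).$$
Set $p(x)=\sum_{s=1}^Lm^sp_s(x_s)$, with $x_L=x_0$. With the minimizing input,
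$$p(A_\sigma x+B_\sigma u)\le m^{L+1}p_L(x_0)+\sum_{s=1}^{L-1}m^{s+1}p_s(x_s)=m\,p(x).\qquad∎$$

## 4. Convex invariant sets of low degree

Throughout this section, $K\subset\mathbb R^N$ is a convex body of finite degree $D$. We write $\|\cdot\|$ for the norm with unit ball $K-K$, and we set $\Lambda=100D^2$.

### 4.1 An inequality for convex bodies of low degree

We first turn an equation of the boundary into a smooth bump function, and then apply the replacement method of Lindeberg (1922). The use of smooth bumps to control random sums is classical in Banach space theory; see Deville, Godefroy and Zizler (1993, Chapter V). An early obstruction to dimension-free approximation by polynomials is due to Nemirovskii and Semenov (1973).

**Lemma 3.** *There are a point $x_0\in K$ and a continuous function $f:\mathbb R^N\to[-1,1]$ such that $f(x_0)=1$, $f=0$ outside $K$, and $f$ is $C^4$ on every line, with*
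$$|\partial_v^kf(x)|\le(\Lambda\|v\|)^k\qquad\text{for all }x,v\in\mathbb R^N\text{ and }1\le k\le4 .$$

*Proof.* Let $P$ be a nonzero polynomial of degree $D$ that vanishes on $\partial K$. As $K$ has nonempty interior, we can scale $P$ so that $\max_K|P|=P(x_0)=1$. Let $f=P^5$ on $K$ and $f=0$ elsewhere. A line that meets $K$ does so in a segment, and $P^5$ vanishes to order at least five at its endpoints. So $f$ is $C^4$ on the line.

Markov's inequality states that a polynomial $h$ of degree at most $\delta$ satisfies $\max_{[0,1]}|h'|\le2\delta^2\max_{[0,1]}|h|$. Let $Q$ have degree at most $5D$, and let $x,y\in K$. On the segment from $x$ to $y$, Markov's inequality gives $|\partial_{y-x}Q(x)|\le50D^2\max_K|Q|$. Every $v\in K-K$ has the form $(y-x)-(y'-x)$ with $y,y'\in K$. Hence
$$\max_K|\partial_vQ|\le\Lambda\|v\|\max_K|Q|\qquad\text{for all }v.$$
Apply this $k$ times, starting from $Q=P^5$. ∎

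**Lemma 4.** *Let $(y_j)$ and $(h_i)$ be finite families of vectors with $\sum_ih_ih_i^\top\preceq\sum_jy_jy_j^\top$. Let the $\xi_i$ be independent symmetric random variables with $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4\le\mu$. Then for every $\tau>0$,*
$$\mathbb P\Big(\Big\|\sum_i\xi_ih_i\Big\|>\Lambda\tau\Big)\le\frac1{\tau^2}\sum_j\|y_j\|^2+\frac\mu{\tau^4}\sum_i\|h_i\|^4 .$$

*Proof.* After dividing all vectors by $\Lambda\tau$, it suffices to show that $\mathbb P(\|Y\|>1)\le\alpha+\beta$, where
$$Y=\sum_i\xi_ih_i,\qquad\alpha=\Lambda^2\sum_j\|y_j\|^2,\qquad\beta=\mu\Lambda^4\sum_i\|h_i\|^4 .$$
Take $f$ and $x_0$ from Lemma 3, and let $g_j,g_i'$ be independent standard Gaussians. Taylor's formula gives $\mathbb Ef(x+g_jy_j)\ge f(x)-\Lambda^2\|y_j\|^2/2$ for every $x$. Adding the terms one at a time, we get
$$\mathbb Ef\Big(x_0+\sum_jg_jy_j\Big)\ge1-\alpha/2 .$$

By the assumption on the covariances, $\sum_jg_jy_j$ has the law of $G+\sum_ig_i'h_i$, where $G$ is an independent centered Gaussian vector. The variables $g_i'$ and $\xi_i$ have the same first three moments. By Taylor's formula, replacing $g_i'$ with $\xi_i$ changes the expectation of $f$ by at most
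$$\frac{3+\mu}{24}\Lambda^4\|h_i\|^4\le\frac\mu6\Lambda^4\|h_i\|^4,$$
where we used $\mu\ge1$. Since $f$ is at most the indicator function of $K$, we obtain
$$\mathbb P(x_0+G+Y\notin K)\le\alpha/2+\beta/6 .$$
By symmetry, the same bound holds with $-Y$ in place of $Y$. If both points $x_0+G\pm Y$ lie in $K$, then $2Y\in K-K$. Thus $\mathbb P(\|Y\|>1/2)\le\alpha+\beta/3$. ∎

### 4.2 Lower bound on the degree

We identify each $X_s$ with a subspace of $\mathbb R^N$.

**Lemma 5.** *Suppose that $K$ has rate $\gamma$ for $S_{m,r}$. There are numbers $\omega_j>0$, $j\in\Omega$, such that, in $X_0$,*
$$\|v_j\|\le\omega_j,\qquad t\|e_{\iota(j)}\|\le\omega_j . \tag{4}$$
*Moreover, every $x\in X_0$ can be written as $x=a+tb$ with*
$$\omega_j\max\big(|a_{\iota(j)}|,\ |\langle v_j,b\rangle|\big)\le\gamma^L\|x\|\qquad\text{for all }j\in\Omega. \tag{5}$$

*Proof.* Subtracting inputs shows that $K-K$ has rate $\gamma$. We can therefore fix a feedback $u(x,\sigma)$ with $\|A_\sigma x+B_\sigma u(x,\sigma)\|\le\gamma\|x\|$.

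Start from a state in a single block, and follow it through the stages. Use mode 1 at the split and guard stages, and mode 2 at the idle stages. An input applied at time $k$ contributes only if $\sigma_k=1$. Its contribution passes through the guards at times $k+1,\dots,k+r$, and is erased as soon as one of these modes differs from 1. Every stage other than split and idle is followed by an idle stage within $r$ steps. So, just after each idle stage, the only input that affects the state is the one applied at the split stage.

Let $\omega_j=\gamma^2\|\mathbf 1_j\|$, with $\mathbf 1_j\in X_{L-2}$. From $\mathbf 1_j$, the last two stages lead to $v_j$ or to $te_{\iota(j)}$, according to the mode used at the emit stage. This gives (4).

Given $x\in X_0$, let $b=u(x,1)$ and $a=x-tb$. These do not depend on the later modes. Use mode 1 or 2 at the test stage, and the modes $j_1,\dots,j_\ell$ at the select stages. After $L-2$ steps, the state is $a_{\iota(j)}\mathbf 1_j$ or $\langle v_j,b\rangle\mathbf 1_j$, and its norm is at most $\gamma^{L-2}\|x\|$. This gives (5). ∎

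We now use (4) and Lemma 4 to find a vector of small norm with about $n^{2/3}$ nonzero entries. Its entries are too large to be placed in $a$, and too numerous to be placed in $b$.

**Theorem 3.** *If a convex body of degree $D$ has rate $\gamma$ for $S_{m,r}$, then*
$$D^2\gamma^L\ge c\,n^{1/6},\qquad c=\kappa^2/1400 . \tag{6}$$
*For fixed $m$ and $\gamma$, this gives $D\ge N^{\frac1{12}-\frac12\log_m\gamma-o(1)}$ as $r\to\infty$.*

*Proof.* Sort $\Omega$ by increasing $\omega_j$, and cut it into three consecutive parts $J_-,J_0,J_+$, each of size at least $M/4$. Let $\omega_-$ and $\omega_+$ be the minimum and the maximum of $\omega_j$ on $J_0$. Choose $J\subseteq J_0$ on which $\iota$ is injective, with $|J|\ge M/132\ge n/5$. Define vectors of $X_0$ by
$$y_j=\frac{v_j}{\kappa\sqrt M\,\omega_-}\quad(j\in J_-),\qquad h_j=\frac{e_{\iota(j)}}{\omega_j}\quad(j\in J).$$
By (1) and (4),
$$\sum_{j\in J}h_jh_j^\top\preceq\omega_-^{-2}I_n\preceq\sum_{j\in J_-}y_jy_j^\top,\qquad\sum_{j\in J_-}\|y_j\|^2\le\kappa^{-2},\qquad\|h_j\|\le1/t .$$

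Let the $\xi_j$, $j\in J$, be independent. Each takes the values $\sqrt t$ and $-\sqrt t$ with probability $1/(2t)$ each, and is zero otherwise. Then $\mathbb E\xi_j^2=1$, $\mathbb E\xi_j^4=t$, and $t\sum_j\|h_j\|^4\le n/t^3=1$. Put $x=\sum_j\xi_jh_j$. Lemma 4 with $\tau=2/\kappa$ gives
$$\mathbb P(\|x\|>2\Lambda/\kappa)\le1/4+\kappa^4/16<1/2 .$$
The number of nonzero $\xi_j$ is binomial, with mean $|J|/t\ge t^2/5\ge20$. By Chebyshev's inequality, it is below $t^2/10$ with probability at most $1/5$. We can thus fix a realization in which $\|x\|\le2\Lambda/\kappa$ and at least $t^2/10$ of the $\xi_j$ are nonzero.

Let $R=\gamma^L\|x\|$, and write $x=a+tb$ as in (5). We claim that
$$R\ge\kappa\sqrt t/7 . \tag{7}$$
This is clear if $R\ge\sqrt t/2$, so suppose that $R<\sqrt t/2$. If $\xi_j\ne0$, then $|x_{\iota(j)}|=\sqrt t/\omega_j$, while (5) gives $|a_{\iota(j)}|\le\sqrt t/(2\omega_j)$. Hence $|b_{\iota(j)}|\ge1/(2\sqrt t\,\omega_+)$. This holds at $t^2/10$ or more distinct coordinates, so
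$$|b|\ge\frac t{\sqrt{10}}\cdot\frac1{2\sqrt t\,\omega_+}\ge\frac{\sqrt t}{7\omega_+}.$$
By (1), some $j\in J_+$ satisfies $|\langle v_j,b\rangle|\ge\kappa|b|$. Since $\omega_j\ge\omega_+$ for this index, (5) yields (7).

Combining (7) with $R\le200D^2\gamma^L/\kappa$ and $\sqrt t=n^{1/6}$ proves (6). For the last statement, note that $L$, $\log_mn$ and $\log_mN$ all equal $(1+o(1))r^2$. ∎

## 5. Application to polynomial certificates

Let $\rho(S)$ be the infimum of the rates of convex bodies for $S$, and let $\rho_D(S)$ be the same infimum over bodies of degree at most $D$. Without input, Remark 1 gives $\rho_{2d}\le m^{1/(2d)}\rho$. With input, no bound that is independent of the dimension can tend to 1 as the degree grows.

**Corollary 1.** *For all $m\ge2$, $D\ge2$ and $\gamma<m^{1/6}$, there is a system $S$ with $m$ modes such that $\rho(S)\le1$ and $\rho_D(S)\ge\gamma$.*

*Proof.* Letting $d\to\infty$ in Theorem 1 gives $\rho(S_{m,r})\le1$. By (6), $\rho_D(S_{m,r})\ge(cn^{1/6}/D^2)^{1/L}$, which tends to $m^{1/6}$ as $r\to\infty$. ∎

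Since $1/8<1/6$, polars of degree 8 already do better on these systems than convex bodies of any bounded degree.

**Corollary 2.** *There are systems with two modes and state dimension $N\to\infty$ such that:*

1. *some convex body whose polar is the 1-sublevel set of a sum of eighth powers of linear forms has rate $2^{-1/56}$;*
2. *the 1-sublevel set of some positive definite form of degree 8 has rate $2^{-1/56}$;*
3. *every controlled invariant convex body has degree at least $N^{1/84-o(1)}$.*

*Proof.* Divide the matrices $A_\sigma$ of $S_{2,r}$ by $2^{1/7}$. Apply Theorems 1 and 2 with $d=4$, and Theorem 3 with $\gamma=2^{1/7}$. The exponents are $1/8-1/7=-1/56$ and $1/12-1/14=1/84$. ∎

In particular, every convex polynomial control Lyapunov function of these systems, homogeneous or not, has degree at least $N^{1/84-o(1)}$. The dense representation of such a polynomial has $\exp(N^{\Omega(1)})$ coefficients, whereas the polar certificate has $O(N^8)$.

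**Remark 2.** Corollary 2 remains true with a safe set and an input set that contain the origin in their interiors. The sets in items 1 and 2 are compact and $B_1$ is injective, so bounded inputs suffice and the sets can be scaled to fit. Constraints can only remove candidates in item 3. Also, only mode 1 has an input, so the results hold whether or not the controller observes the current mode.

## 6. Conclusion

We have shown that describing a convex controlled invariant set through its polar can reduce the required degree from a power of the dimension to 8, with two modes and a fixed margin. For systems without input, a fixed margin and a fixed number of modes always bound the degree.

The result is asymptotic, its constants are very small, and we do not claim that the exponents are optimal. Our systems have mode-dependent input matrices and a number of inputs that grows with the dimension. We do not know whether the gap persists with a single input. We also do not know whether nonconvex forms, which succeed here by Theorem 2, can fail in the same way on other systems.

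## References

Ahmadi, A.A. and Jungers, R.M. (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21. arXiv:1504.03761.

Ahmadi, A.A. and Jungers, R.M. (2018). SOS-convex Lyapunov functions and stability of difference inclusions. arXiv:1803.02070.

Alves Lima, T., Della Rossa, M. and Girard, A. (2025). Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.

Ando, T. and Shih, M.-H. (1998). Simultaneous contractibility. *SIAM J. Matrix Anal. Appl.*, 19.

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97.

Blanchini, F. and Miani, S. (2015). *Set-Theoretic Methods in Control*. Birkhäuser, second edition.

Deville, R., Godefroy, G. and Zizler, V. (1993). *Smoothness and Renormings in Banach Spaces*. Longman.

Fickus, M. and Mixon, D.G. (2012). Numerically erasure-robust frames. *Linear Algebra Appl.*, 437.

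Legat, B. and Jungers, R.M. (2021). Geometric control of algebraic systems. arXiv:2101.06990.

Legat, B., Tabuada, P. and Jungers, R.M. (2018). Computing controlled invariant sets for hybrid systems with applications to model-predictive control. arXiv:1802.04522.

Legat, B., Tabuada, P. and Jungers, R.M. (2020). Sum-of-squares methods for controlled invariant sets with applications to model-predictive control. *Nonlinear Analysis: Hybrid Systems*, 36, 100858.

Lindeberg, J.W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15.

Mason, P., Boscain, U. and Chitour, Y. (2006). Common polynomial Lyapunov functions for linear switched systems. *SIAM J. Control Optim.*, 45.

Nemirovskii, A.S. and Semenov, S.M. (1973). On polynomial approximation of functions on Hilbert space. *Math. USSR Sbornik*, 21.

Parrilo, P.A. and Jadbabaie, A. (2008). Approximation of the joint spectral radius using sum of squares. *Linear Algebra Appl.*, 428. arXiv:0712.2887.

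Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
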